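\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
{\LARGE The largest $t$-ratio among convex poverty measures with relative poverty lines}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}\textbf{Abstract}\end{center}
We determine how large a spurious $t$-ratio can be obtained by choosing a poverty index after seeing the data. The index ranges over the additive, Sen-type and Shorrocks-type measures with any bounded convex deprivation function and any bounded continuous non-increasing weight. The income density is assumed positive and Lipschitz from zero to beyond the poverty line. The line is estimated at rate $n^{-1/2}$, and standard errors are regularized and non-degenerate. Then the largest squared one-sided $t$-ratio is asymptotically normal around $\kappa\log n$, with fluctuations of order $\sqrt{\log n}$, where
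$$\kappa=\frac{{}_2F_1(2/3,4/3;2;-1)}{3\,{}_2F_1(-1/3,1/3;1;-1)}=0.22057\ldots$$
The constant comes from an explicit description of the knots of a penalized convex least squares fit to white noise. The same computation shows that the cone of convex sequences in $\mathbb R^n$ has statistical dimension $(2\kappa+o(1))\log n$.\\

\textit{\textbf{2020 AMS Classification}}: 62G20, 62G15, 62J15, 60G15, 62P20.

\section{Introduction}
Consider an income variable $Y\geq0$ with distribution function $G$, a poverty line $z=z(G)$, and the headcount ratio $H=G(z)$. We study the poverty measures
\begin{equation}\label{J}
J(w,f)=\int_0^z w[G(y),H]\,f(y/z)\,dG(y),
\end{equation}
where the weight $w$ is non-increasing in the rank and the deprivation function $f$ is non-increasing and convex. Convexity expresses the transfer axiom: moving income from a poor person to a poorer one should not raise poverty. Table \ref{tab} lists some members of this family.

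\begin{table}[htbp]
$$\begin{array}{lcc}
\hline
\text{Index}&w(u,v)&f(t)\\ \hline
\text{FGT},\ \alpha\geq1&1&(1-t)^\alpha\\
\text{Chakravarty},\ 0<\alpha\leq1&1&1-t^\alpha\\
\text{Sen}&2(1-u/v)&1-t\\
\text{Shorrocks}&2(1-u)&1-t\\
\text{Kakwani}&(k+1)(1-u/v)^k&1-t\\ \hline
\end{array}$$
\caption{Some indices covered by Theorem \ref{main}.}\label{tab}
\end{table}

For a single index, the effect of estimating $z$ was studied by Preston \cite{pr} and Zheng \cite{zh}. Dominance tests \cite{dd,bdh} ask whether all indices rank two populations alike. Seck and Lo \cite{sl} sought one limit theorem for the estimation errors of all indices together. Their classes of functions are closed under multiplication by constants, so a uniform statement requires a normalization. The natural one divides each error by its own standard error, and leads to the following question. \emph{By what factor must the usual error bars be widened in order to hold for every index at once?}

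We show that the factor is asymptotically $\sqrt{\kappa\log n}$, and we obtain the limit law behind it. This holds under conditions (A.1--3) below, of which the main restriction is a positive density at zero income.

For monotone functions, the corresponding Gaussian problem was solved by Groeneboom and Pyke \cite{gp} and Groeneboom \cite{gr}, using the independence structure of the concave majorant. For convex functions, least squares fits to white noise were characterized by Groeneboom, Jongbloed and Wellner \cite{gjw} and Chen and Wellner \cite{cw}, but only implicitly. The mean squared norm of the convex fit to $n$ standard normal variables was bounded by $C(\log n)^{5/4}$ in Guntuboyina and Sen \cite{gs}, and by $C\log n$ in Bellec \cite{be}. To our knowledge, the leading constant was unknown. We find it by deriving the joint density of the knots, and then an explicit positive eigenfunction of its transfer operator.

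Section 2 defines the statistic and states the two theorems. Section 3 deduces simultaneous bounds and tests, and Section 4 treats convex regression. The Gaussian theorem is proved in the Appendix.

\section{Construction of the statistic and asymptotic results}
Let $\mathcal F$ consist of the continuous, convex, non-increasing functions $f$ on $[0,1]$ with $f(1)=0$. Let $\mathcal W$ consist of the weights $w(u,v)=\omega(u)$ and $w(u,v)=\omega(u/v)$, where $\omega:[0,1]\to\mathbb R_+$ is continuous and non-increasing. Put $W(u,v)=\int_0^uw(s,v)ds$.

Let $Y_1,\dots,Y_n$ be independent with law $G$, with empirical distribution function $G_n$, and let $\hat z$ estimate $z$. Write $M(t)=G(tz)$, $\hat M(t)=G_n(t\hat z)$ and $\hat H=\hat M(1)$. After an integration by parts, the index \eqref{J} and its plug-in estimator read
$$J=\int_0^1W[M(t),H]\,|f'(t)|\,dt,\qquad \hat J=\int_0^1W[\hat M(t),\hat H]\,|f'(t)|\,dt.$$
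The derivative of $\hat J$ with respect to $\hat M$ is the non-negative measure
$$\hat\nu(dt)=\hat\varphi(t)\,dt+\Big(\int_0^1\partial_vW[\hat M(s),\hat H]\,|f'(s)|\,ds\Big)\delta_1(dt),\qquad \hat\varphi(t)=w[\hat M(t),\hat H]\,|f'(t)|.$$
Let $\hat g$ estimate the density $g$. Let $\hat\zeta$, centered at its sample mean, estimate the influence function of the line. For a measure $\nu$ on $[0,1]$, define
$$\hat\sigma^2(\nu)=\Var_n\Big(\int\big\{\mathbb I(Y\leq t\hat z)+t\,\hat g(t\hat z)\,\hat\zeta(Y)\big\}\,\nu(dt)\Big)+\frac{\nu([0,1])^2}{n},$$
where $\Var_n$ is the sample variance. For $\nu=\hat\nu$, the first term is the delta-method variance. The second adds one fictitious zero income. It is negligible for a fixed index, and it prevents a zero standard error when $f$ vanishes at all observed incomes. Our statistics are
$$T_n^{\pm}=\sup_{(w,f)\in\mathcal W\times\mathcal F}\frac{n\,[\pm(\hat J-J)]_+^2}{\hat\sigma^2(\hat\nu)}\qquad(0/0=0),$$
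and outer probability is used where needed. We assume the following.
\begin{itemize}
\item[(A.1)] $G(0)=0$, and for some $z'>z$ the density $g$ exists and is positive and Lipschitz on $[0,z']$.
\item[(A.2)] $\hat z-z=O_\Prob(n^{-1/2})$.
\item[(A.3)] $\sup_{[0,\hat z]}(|\hat g|+|\hat\zeta|)$ and $\Var_n\hat\zeta$ are $O_\Prob(1)$. Either $\hat\zeta\equiv0$, or the sample variance of $\hat\zeta$ among the non-poor is bounded away from zero in probability.
\end{itemize}
With the usual estimators, (A.2--3) cover a fixed line and a fraction of the mean when $\E Y^2<\infty$. They also cover a fraction less than one of a quantile at which the density is positive and continuous.

We now introduce the Gaussian counterpart. Let $\B$ be a standard Brownian motion, $I(t)=\int_0^t\B(s)ds$ and $e_t(s)=(t-s)_+$. For a finite non-negative measure $c$, put $h_c=\int e_t\,c(dt)$. This function is convex and non-increasing, and $\int h_c\,d\B=\int I\,dc$. With $\|\cdot\|$ the norm of $L^2(\mathbb R_+)$, set
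\begin{equation}\label{D}
D(A)=\sup_{c\text{ on }A}\frac{(\int I\,dc)_+^2}{\|h_c\|^2}=\sup_{c\text{ on }A}\Big\{2\int I\,dc-\|h_c\|^2\Big\},\qquad D_L=D([1,e^L]).
\end{equation}
The law of $D(A)$ is invariant under dilations of $A$. Throughout,
$$\kappa=\frac{{}_2F_1(2/3,4/3;2;-1)}{3\,{}_2F_1(-1/3,1/3;1;-1)}.$$

\begin{theorem}\label{gauss}
As $L\to\infty$, we have $\E D_L=\kappa L+O(\log L)$. Moreover $2\,\E D_L\leq\Var D_L\leq4\,\E D_L$, and $(D_L-\kappa L)/\sqrt{\Var D_L}$ converges in law to $N(0,1)$.
\end{theorem}

\begin{theorem}\label{main}
Assume (A.1--3), and let $s_n^2=\Var D_{\log n}$. For each sign, on a suitable probability space, $T_n^\pm$ differs from a copy of $D_{\log n}$ by $O_\Prob((\log\log n)^2)$. Consequently
$$\frac{T_n^\pm-\kappa\log n}{s_n}\longrightarrow N(0,1)\quad\text{in law}.$$
The same holds when the supremum is restricted to $w\equiv1$.
\end{theorem}

\noindent\textbf{Remark 1.} The sequence $s_n$ depends on neither $G$ nor the line, and $s_n^2/\log n$ lies asymptotically between $2\kappa$ and $4\kappa$. We do not evaluate it further.\\

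\noindent\textbf{Remark 2.} Estimating the line changes the variance of individual indices, and rank weights greatly enlarge the class. Neither affects this limit law.\\

We record some elementary facts. The covariance of $I$ is $K(s,t)=\langle e_s,e_t\rangle$, and $s^2t/3\leq K(s,t)\leq s^2t/2$ for $s\leq t$. With $m_j(c)=\int_{[2^j,2^{j+1})}t^{3/2}dc$, this gives
\begin{equation}\label{block}
\sum_jm_j(c)^2\leq C\|h_c\|^2,\qquad0\leq\langle h_c,h_{c'}\rangle\leq C\sum_{i,j}2^{-|i-j|/2}m_i(c)m_j(c').
\end{equation}
Since the inner products are non-negative, \eqref{D} yields
\begin{equation}\label{sub}
D(A\cup A')\leq D(A)+D(A').
\end{equation}
If $c$ is carried by $[t_0,\infty)$, then $h_c\geq h_c(0)/2$ on $[0,t_0/2]$, so
\begin{equation}\label{zero}
h_c(0)^2\leq8\|h_c\|^2/t_0.
\end{equation}

\noindent\textbf{Proof of Theorem \ref{main}, given Theorem \ref{gauss}.}
In this proof, $C$ denotes $O_\Prob(1)$ variables that do not depend on the index, and inequalities hold with probability tending to one. Put
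$$L=\log n,\quad l=\sqrt{\log\log n},\quad\rho=zg(0),\quad\Delta=\sqrt n(\hat M-M),\quad A=[t_*,t^*]=[L^{20}/n,L^{-20}].$$

\emph{Step 1: empirical bounds.} We use these facts on the uniform empirical distribution function $U_n$ and its empirical process $\alpha_n$ \cite{sw}. The suprema of $U_n(u)/u$, of $u/(U_n(u)+1/n)$ and of $|\alpha_n(u)|/(l\sqrt u)$ are $O_\Prob(1)$. By the Koml\'os--Major--Tusn\'ady theorem, $\alpha_n$ can be coupled with a Brownian bridge with uniform error $O_\Prob(L/\sqrt n)$.

By (A.1--2), $|\Delta(t)-\alpha_n(G(t\hat z))|\leq Ct$ and $|G(t\hat z)-\rho t|\leq Ct(t+n^{-1/2})$. Using also L\'evy's modulus of continuity, we obtain a Brownian motion $\B$ such that
\begin{gather}
t/C-1/n\leq\hat M(t)\leq Ct,\qquad|\Delta(t)|\leq Cl\sqrt t\qquad(t\leq1),\label{e1}\\
|\Delta(t)-\sqrt\rho\,\B(t)|\leq C(L/\sqrt n+L^{-9}\sqrt t)\qquad(t\leq t^*).\label{e2}
\end{gather}
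Write $\hat\sigma^2(\nu)=\iint\hat\Gamma\,d\nu\,d\nu$ and $\|\nu\|_n^2=\iint(s\wedge t+1/n)\,d\nu\,d\nu$. For $\nu\geq0$,
\begin{equation}\label{e3}
|\hat\Gamma(s,t)-\hat M(s\wedge t)-1/n|\leq Cst,\qquad\int t\,d\nu\leq\|\nu\|_n\leq C\hat\sigma(\nu).
\end{equation}
Only the last inequality needs comment. The variable in $\Var_n$ has the form $h+a\hat\zeta$, with $h=0$ on the non-poor. Restricting to the non-poor, (A.3) gives $a^2\Var_n\hat\zeta\leq C\hat\sigma^2(\nu)$, hence $\Var_nh\leq C\hat\sigma^2(\nu)$. Finally $\Var_nh\geq(1-\hat H)\int h^2dG_n$, and \eqref{e1} applies.

\emph{Step 2: non-increasing densities.} Let $\varphi(t)=c((t,\infty))$, identified with the measure $\varphi\,dt$. Then $\iint(s\wedge t)\varphi(s)\varphi(t)\,ds\,dt=\|h_c\|^2$.

Suppose that $c$ is carried by $[t_*/2,t^*]$. By \eqref{block}, $\int t^{3/2}dc\leq C\sqrt L\|h_c\|$. By \eqref{e1} and \eqref{e3}, $|\hat\Gamma-\rho(s\wedge t)|\leq C(L^{-8}(s\wedge t)+L^{10}/n)$ on $[0,t^*]^2$. With \eqref{zero} and \eqref{e2}, this gives
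\begin{equation}\label{mid}
\Big|\int\Delta\varphi-\sqrt\rho\int I\,dc\Big|+\big|\hat\sigma(\varphi)-\sqrt\rho\,\|h_c\|\big|+\int t\varphi\leq CL^{-8}\|h_c\|.
\end{equation}
Since $\hat\Gamma\geq-Cst$, it follows from \eqref{e3} and \eqref{mid} that, for every $\nu\geq0$,
\begin{equation}\label{split}
\hat\sigma^2(\varphi+\nu)\geq(1-CL^{-8})\{\hat\sigma^2(\varphi)+\hat\sigma^2(\nu)\}.
\end{equation}
Suppose instead that $c$ is carried by $(0,t_*]\cup[t^*,1]$. This set is covered by $(0,1/n]$ and $O(l^2)$ dyadic blocks, so
\begin{equation}\label{edge}
\Big|\int\Delta\varphi\Big|\leq Cl\int t^{3/2}dc\leq Cl^2\|\varphi\|_n.
\end{equation}
Taking $w\equiv1$ and $f=h_c$ in \eqref{mid}, we get $T_n^+\geq D(A)-o_\Prob(1)$.

\emph{Step 3: an arbitrary index.} Let $(x,\hat x)$ be $(M,\hat M)$ or $(M/H,\hat M/\hat H)$, according to the form of $w$. The function
$$\bar\varphi(t)=|f'(t)|\int_0^1\omega\big((1-r)x(t)+r\hat x(t)\big)dr,$$
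extended by zero beyond 1, is non-increasing. For the first form of weight, $\sqrt n(\hat J-J)=\int\Delta\bar\varphi$. For the second, one must add $\sqrt n(1-H/\hat H)(\hat J-\int\hat M\bar\varphi)$, and $\hat J=\int\hat M\,d\hat\nu$ by homogeneity of $W$. In both cases,
\begin{equation}\label{rem}
\Big|\sqrt n(\hat J-J)-\int\Delta\bar\varphi\Big|\leq C\Big(\int t\,d\hat\nu+\int t\bar\varphi\Big).
\end{equation}
Put $\lambda=1+L^{-8}$. By \eqref{e1} and (A.1), $\hat x(t/\lambda)\leq x(t)$ on $[t_*,1]$. Also $\hat x(t/\lambda')\leq x(t)$ on $[0,1]$ for some $\lambda'\geq\lambda$ with $\lambda'=O_\Prob(1)$. Hence $\bar\varphi(t)\leq\hat\varphi(t/\lambda)$ for $t\geq t_*$, and $\bar\varphi(t)\leq\hat\varphi(t/\lambda')$ for all $t$.

With $\alpha=\bar\varphi(t_*)$ and $\beta=\bar\varphi(t^*)$, split $\bar\varphi$ into
$$\varphi_{\rm mid}=\bar\varphi\wedge\alpha-\bar\varphi\wedge\beta,\qquad\varphi_{\rm edge}=(\bar\varphi-\alpha)_++\bar\varphi\wedge\beta.$$
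These satisfy \eqref{mid} and \eqref{edge}, respectively. Let $\varphi_1(t)=\varphi_{\rm mid}(\lambda t)$ and $\nu_2=\hat\nu-\varphi_1$. Since $(\bar\varphi\wedge\alpha)(\lambda t)\leq\hat\varphi(t)\wedge\alpha$ for all $t$,
$$\hat\varphi(t)-\varphi_1(t)\geq(\hat\varphi(t)-\alpha)_++(\bar\varphi\wedge\beta)(\lambda t)\geq\varphi_{\rm edge}(\lambda't).$$
Thus $\nu_2\geq0$ and $\|\varphi_{\rm edge}\|_n\leq C\hat\sigma(\nu_2)$. From \eqref{mid}, \eqref{edge} and \eqref{rem},
$$\sqrt n(\hat J-J)\leq\big(\sqrt{D(A)}+CL^{-7}\big)\hat\sigma(\varphi_1)+Cl^2\hat\sigma(\nu_2).$$
The Cauchy--Schwarz inequality and \eqref{split} give $T_n^+\leq D(A)+Cl^4$. Finally, $0\leq D([1/n,1])-D(A)=O_\Prob(l^2)$ by \eqref{sub}. For $T_n^-$, replace $\B$ by $-\B$. \hfill$\square$

\section{Testing procedures}
Let $q_\gamma$ be the upper $\gamma$-quantile of $N(0,1)$, and define
$$\overline J=\hat J+\frac{c_n\hat\sigma(\hat\nu)}{\sqrt n},\qquad\underline J=\hat J-\frac{c_n\hat\sigma(\hat\nu)}{\sqrt n}.$$
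The next statement is immediate from Theorem \ref{main} and Remark 1.

\begin{corollary}
Assume (A.1--3). Let $p_n$ be the probability that $J\leq\overline J$ for all $(w,f)\in\mathcal W\times\mathcal F$.
\begin{itemize}
\item[(i)] If $c_n^2=\kappa\log n+q_\gamma s_n$, then $p_n\to1-\gamma$.
\item[(ii)] If $c_n=\sqrt{\kappa\log n}+q_\gamma$ with $\gamma\leq1/2$, then $\liminf p_n\geq1-\gamma$.
\item[(iii)] If $\limsup c_n^2/\log n<\kappa$, then $p_n\to0$.
\end{itemize}
The same holds for the lower bounds $\underline J$.
\end{corollary}

Seck and Lo \cite{sl} test whether poverty has fallen by a given factor, for finitely many indices fixed in advance. Consider two populations $F$ and $G$, each satisfying (A.1--3), and use the multipliers (i) at level $\gamma/2$. Declare $J_F<\alpha J_G$ for every index and every $\alpha>0$ such that $\overline J_F<\alpha\underline J_G$. As both sample sizes grow, the probability of any false declaration is asymptotically at most $\gamma$. The index and the factor may therefore both be selected from the data.

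These approximations are on a logarithmic scale. For the $3163$ households analysed in \cite{sl}, $\kappa\log n$ is only $1.78$, so lower-order terms can matter in practice.

\section{Application to convex regression}
For a closed convex cone $\mathcal K\subset\mathbb R^n$, let $T(\mathcal K)$ be the squared norm of the projection on $\mathcal K$ of a standard Gaussian vector $\xi$. Its mean is the statistical dimension of $\mathcal K$.

\begin{corollary}
The cone $\mathcal K_n$ of convex sequences satisfies $\E T(\mathcal K_n)\sim2\kappa\log n$. Equivalently, with an equispaced design, independent $N(0,\sigma^2)$ errors and an affine regression function, the convex least squares estimator has mean squared error $(2\kappa+o(1))\sigma^2(\log n)/n$ over the design points.
\end{corollary}

\noindent\textbf{Proof.} Fix a small $\eps>0$. Let $\mathcal K^-$ be generated by the vectors $(e_t(i))_{i\leq n}$ with $t\leq\lfloor\eps n\rfloor$, and let $\mathcal K^+$ be its mirror image. Take $\xi_i=\B(i)-\B(i-1)$ and $t_0=\sqrt{\log n}$. The generators with $t\leq t_0$ span at most $t_0$ dimensions. For $c$ carried by $[t_0,\lfloor\eps n\rfloor]$,
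$$0\leq\|h_c\|^2-\sum_ih_c(i)^2\leq h_c(0)^2,\qquad\Big|\sum_ih_c(i)\xi_i-\int I\,dc\Big|\leq h_c(0)\sup_{s\leq n}|\B(s)-\B(\lfloor s\rfloor)|.$$
The supremum has second moment $O(\log n)$. By \eqref{zero}, the discrete analogue of \eqref{sub} and Theorem \ref{gauss}, $\E T(\mathcal K^\pm)\sim\kappa\log n$. These two cones are orthogonal, which gives the lower bound.

Every convex sequence is a sum $\theta^-+\theta^++\theta^0$ with $\theta^\pm\in\mathcal K^\pm$ and $\theta^0\in\mathcal K^0$, the cone of convex sequences that are affine on both end ranges. A convex sequence with minimum $-a<0$ has absolute value at least $a/2$ on a fixed fraction of the indices. Hence $\min_i\theta^0_i\geq-C\|\theta^0\|/\sqrt n$, and $\langle\theta^\pm,\theta^0\rangle\geq-C\sqrt\eps\,\|\theta^\pm\|\|\theta^0\|$. Therefore
$$T(\mathcal K_n)\leq(1+C\sqrt\eps)\{T(\mathcal K^-)+T(\mathcal K^+)+T(\mathcal K^0)\}.$$
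The supremum norm and total variation of $\theta^0$ are at most $C_\eps\|\theta^0\|/\sqrt n$. Summation by parts then bounds $\E T(\mathcal K^0)$ uniformly in $n$. Let $n\to\infty$ and then $\eps\to0$. \hfill$\square$

\section*{Appendix}
\subsection*{Proof of Theorem \ref{gauss}}
Part I proves the theorem with an unidentified constant $\kappa_0$, and expresses $\kappa_0$ through a penalized fit. Part II finds the law of the knots of that fit. Part III solves the associated eigenvalue problem, and Part IV evaluates the resulting integrals. Notation is local to the Appendix, and constants are now deterministic.

\subsection*{Part I}
By \eqref{block} and \eqref{sub}, $\delta(L)=\E D_L$ is finite, non-decreasing and subadditive. So $\kappa_0=\lim\delta(L)/L$ exists, and $\delta(L)\geq\kappa_0L$. Take $N$ intervals of logarithmic length $L$, separated by logarithmic gaps $2\log L$. For measures carried by them, \eqref{block} gives $\|\sum h_{c_i}\|^2\leq(1+C/L)\sum\|h_{c_i}\|^2$. Thus $N\delta(L)\leq(1+C/L)\,\delta(N(L+2\log L))$. Letting $N\to\infty$,
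$$\delta(L)=\kappa_0L+O(\log L).$$
For any closed convex cone in finite dimension, with statistical dimension $\delta$, the variance of $T(\mathcal K)$ lies in $[2\delta,4\delta]$. Its standardized law is within $C/\sqrt\delta$ of $N(0,1)$, with $C$ absolute (Goldstein, Nourdin and Peccati \cite{gnp}). Both facts pass to $D_L$ by monotone approximation with finite sets. It remains to prove that $\kappa_0=\kappa$.

For $\mu,b>0$, define
$$R^0(t)=\mu t+\frac{bt^2}2-I(t),\qquad\Phi(\mu,b)=\sup_{c\geq0}\Big\{-\int R^0dc-\frac12\|h_c\|^2\Big\}.$$
The set $\{t>0:R^0(t)\leq0\}$ is compact, and mass outside it lowers the criterion. By compactness and strict concavity, there is a unique maximizer $\hat c$ on $(0,\infty)$. It is characterized by
\begin{equation}\label{kkt}
R:=R^0+\int K(\cdot,t)\,\hat c(dt)\geq0,\qquad R=0\text{ on the support of }\hat c.
\end{equation}
Put $\hat h=h_{\hat c}$. We write $\Prob_b$ and $\E_b$ when $\mu=1$.

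By \eqref{block}, a set of dyadic blocks contributes to $\Phi$ at most $C\sum_j\sup_{t\in[2^j,2^{j+1}]}t^{-3}(-R^0(t))_+^2$. So $\E\Phi<\infty$. For $\mu=1$ and $b<1$, the blocks outside $[1,b^{-2}]$ contribute $O(1)$ in mean. For $c$ on $[1,b^{-2}]$, \eqref{block} gives $\int(t+bt^2/2)dc\leq C\|h_c\|$, so that $2\Phi\geq(\sqrt{D([1,b^{-2}])}-C)_+^2$. Hence
$$\E\Phi(1,b)=(\kappa_0+o(1))\log(1/b),\qquad b\to0.$$
Next, $\partial_\mu\Phi=-\hat h(0)$, and by Brownian scaling the law of $\mu\hat h(0)$ depends only on $\mu b$. Thus $\E\Phi(1,b)=\int_b^\infty\E_s\hat h(0)\,ds/s$.

From now on $\mu=1$. Let $X=\hat h(0)+b$ and $Y_0=\sup_s(\B(s)-1)/s$, an exponential variable. Applying \eqref{kkt} at the first point of the support gives
\begin{equation}\label{ui}
X\leq\tfrac32Y_0\quad\text{on }\{\hat c\neq0\}.
\end{equation}
Also $\Prob_b(\hat c\neq0)\to1$ as $b\to0$. Fubini's theorem now yields, as $\eps\to0$,
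\begin{equation}\label{abel}
\eps\int_0^\infty\Prob_b(\hat c\neq0)\,b^{\eps-1}db\to1,\qquad\eps\int_0^\infty\E_b[X;\hat c\neq0]\,b^{\eps-1}db\to\kappa_0.
\end{equation}

\subsection*{Part II}
\begin{lemma}\label{knots}
Almost surely $\hat c=\sum_{i=1}^kc_i\delta_{t_i}$, with $k$ finite and $0=t_0<t_1<\dots<t_k$. There are absolute constants $C,\vartheta>0$ such that, for $k\geq1$, the density of $(t_i,c_i)_{i\leq k}$ is
\begin{equation}\label{gibbs}
C\sqrt b\,\Big(\frac{\vartheta}{\sqrt{2\pi}}\Big)^k\det K_S\ \prod_{i=1}^k\ell_i^{-5/2}\ \exp\Big(-\frac2{\ell_1}-X-\frac12\int_0^{t_k}(\hat h+b)^2\Big),
\end{equation}
where $\ell_i=t_i-t_{i-1}$, $S=\{t_1,\dots,t_k\}$ and $K_S=(K(t_i,t_j))_{i,j}$.
\end{lemma}

\noindent\textbf{Proof.} \emph{Step 1: a grid.} Let $\hat c_N$ be the maximizer among measures on $2^{-N}\mathbb Z\cap(0,N]$, and let $S_N$ be its support. These measures have bounded mass and are carried by $\{t>0:R^0\leq0\}$. By uniqueness, $\hat c_N\to\hat c$ weakly.

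We use the face decomposition of Kud\^o \cite{ku}. On $\{S_N=S\}$, the masses are $-K_S^{-1}R^0_S$. The process $R^0-K_{\cdot S}K_S^{-1}R^0_S$ is independent of $R^0_S$, and has the law of $R^0$ given $R^0_S=0$. Hence the masses have density
\begin{equation}\label{grid}
\mathcal M_N(S)\,\det K_S\,\exp\Big(-\frac12\|h_c\|^2-h_c(0)-b\int h_c\Big),\qquad c_i>0.
\end{equation}
Here $\mathcal M_N(S)$ is the density of $R^0_S$ at $0$, multiplied by $\Prob(R^0\geq0\text{ on the grid}\mid R^0_S=0)$.

Stein's identity, as in \cite{mw}, gives $\E|S_N|=\E\int I\,d\hat c_N$. Inserting $\hat c_N$ in the criterion with parameters $(1/2,b/2)$ and using \eqref{kkt} on the grid gives $\int I\,d\hat c_N\leq2\Phi(1/2,b/2)$. So the number of knots is tight.

\emph{Step 2: knots do not merge.} Suppose that the smallest gap in $S_N$ is not bounded away from zero in probability. Take a weak limit of the laws of the ordered knots, and choose a pattern of coincidences with positive mass. We obtain disjoint compact intervals $A_1,\dots,A_k\subset(0,\infty)$ and numbers $\eta_N\to0$ for which the following event $\mathcal E_N$ has probability bounded below along a subsequence: $S_N$ lies in $\bigcup A_i$ and meets each $A_i$, and $S_N\cap A_1$ has at least two points and diameter at most $\eta_N$.

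Choose $\beta_1,\dots,\beta_k\in C_c^\infty(0,\infty)$ with $\beta_j=\delta_{ij}$ on $A_i$, and let $\beta_0(t)=t\beta_1(t)$. Orthogonal projection in the Cameron--Martin space gives $I=\tilde I+\sum_{j=0}^k\theta_j\beta_j$, where $\theta$ is a non-degenerate Gaussian vector independent of $\tilde I$. Fix $\tilde I$, and restrict $\theta$ to a ball.

The optimal value on the grid is a convex, piecewise quadratic function of $\theta$. Its gradient is $\Psi=(\int\beta_j\,d\hat c_N)_j$. Almost everywhere, its Hessian is the quadratic form
$$a\mapsto\sup\Big\{\Big(\int\sum_ja_j\beta_j\,dc\Big)^2\Big/\|h_c\|^2:\ c\text{ a signed measure on }S_N\Big\}.$$
On $\mathcal E_N$, test this with point masses and with $(\delta_t-\delta_s)/(t-s)$ for $s,t\in S_N\cap A_1$. The corresponding $\|h_c\|$ are bounded, so the Hessian is positive definite, uniformly in $N$. The gradient of a convex function is injective where the Hessian is positive definite. By change of variables, ${\rm Leb}(\mathcal E_N)\leq C\,{\rm Leb}(\Psi(\mathcal E_N))$.

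On $\mathcal E_N$, the total mass of $\hat c_N$ and the second derivative of $R+\tilde I$ are bounded, uniformly in $N$ and $\theta$. By \eqref{kkt} and the Arzel\`a--Ascoli theorem, every limit point of knots in $A_1$ belongs to a compact set
$$\mathcal Z=\{t\in A_1:\ \tilde I(s)\leq\tilde I(t)+\tilde I'(t)(s-t)+C'(s-t)^2\text{ for all }s>0\},$$
where $C'$ depends on $\tilde I$. For fixed $t$, scaling and Blumenthal's law give $\limsup_{s\downarrow0}s^{-2}\int_0^s(\B(t+r)-\B(t))dr=\infty$. By Fubini's theorem, $\mathcal Z$ is almost surely null (compare Sinai \cite{si}).

Now $\Psi$ is bounded on $\mathcal E_N$, and $\Psi_0/\Psi_1$ is within $\eta_N$ of a knot, hence within $o(1)$ of $\mathcal Z$. Thus ${\rm Leb}(\Psi(\mathcal E_N))\to0$. The ball was arbitrary, so $\Prob(\mathcal E_N)\to0$, a contradiction.

The laws of the knots and masses are therefore tight in $\bigsqcup_k\{0<t_1<\dots<t_k\}\times[0,\infty)^k$. It suffices to find the vague limit of $\mathcal M_N$.

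\emph{Step 3: passage to shallow minima.} Let $A_1<\dots<A_k$ be compact intervals, with $\beta_1,\dots,\beta_k$ as above. Let $F\geq0$ be continuous and supported in the interior of $\prod A_i$. Let $m_i$ be the minimum of $R^0$ on $A_i$ and $\tau_i$ its location, which is almost surely unique \cite[Lemma 2.6]{kp}. Consider
\begin{equation}\label{shallow}
\lim_{\eps\to0}\eps^{-k}\,\E\Big[F(\tau);\ -\eps<m_i<0\text{ for all }i,\ R^0>0\text{ on }(0,\infty)\setminus\bigcup A_i\Big].
\end{equation}
Its analogue on the grid equals $\sum_SF(S)\mathcal M_N(S)$.

Write $R^0=\tilde R+\sum_{j=1}^k\theta_j\beta_j$, where $\theta$ is independent of $\tilde R$ and has Gaussian density $\phi$. Then $\tau$, $\theta-m$ and $\Upsilon=R^0-\sum m_j\beta_j$ depend only on $\tilde R$. On a compact interval disjoint from the $A_i$, the minimum of $\Upsilon$ has no atom, as one more bump function shows. Also $\Upsilon>0$ near $0$, near $\infty$ and, when $F(\tau)>0$, near the endpoints of the $A_i$. Integrating first in $\theta$, we see that \eqref{shallow} exists and equals
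$$\E\Big[F(\tau)\,\phi(\theta-m);\ \Upsilon>0\text{ outside }\bigcup A_i\Big].$$
The same formula holds on the grid. By dominated convergence, $\sum_SF(S)\mathcal M_N(S)$ tends to \eqref{shallow}.

Let $\sigma_i$ and $\sigma_i'$ be the first and last zeros of $R^0$ in $A_i$, with velocities $-a_i$ and $a_i'$. The same integration shows that \eqref{shallow} is unchanged if we replace $F(\tau)$ by $F(\sigma)$ and impose $\sigma_i'-\sigma_i,a_i,a_i'\leq\eta$, for any fixed $\eta>0$.

\emph{Step 4: factorization.} Start a driftless integrated Brownian motion at position $0$ with velocity $a>0$. By McKean \cite{mk}, its zeros are isolated and it returns to $0$ almost surely. The time $t$ and speed $r$ of the first return have density
$$q_t(a,r)=\frac{3r}{\pi\sqrt2\,t^2}\,e^{-2(a^2-ar+r^2)/t}\int_0^{4ar/t}\frac{e^{-3s/2}}{\sqrt{\pi s}}\,ds.$$
Thus $q_t(a,r)\leq C_1a^{1/2}r^{3/2}t^{-5/2}e^{-2(a^2-ar+r^2)/t}$, with asymptotic equality as $ar/t\to0$. If the velocity has drift $b$, Girsanov's theorem gives the probability of never returning:
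$$\iint q_t(a,r)\big(1-e^{-b(a+r)-b^2t/2}\big)\,dt\,dr\sim C_2\sqrt{ab},\qquad a\to0.$$
Here we used scaling and, after division by $\sqrt a$, domination by $Cr^{3/2}t^{-5/2}e^{-r^2/t}\min(1,r+\sqrt t+t)$.

For the driftless process started at $0$ with velocity $-a$, let $\mathcal N_\eps(a;ds,da')$ be the mean number of upcrossings of $0$, at time $s$ with velocity $a'$, before level $-\eps$ is reached. By scaling,
$$\eps^{-1}\int_{a,a',s\leq\eta}a^{3/2}a'^{1/2}\,\mathcal N_\eps(a;ds,da')\,da$$
increases, as $\eps\to0$, to a constant $C_3\in(0,\infty]$ that does not depend on $\eta$.

Remove the drift up to $\sigma_k'$, which produces the factor $\exp(b(a_k'-1)-b^2\sigma_k'/2)$. Apply the strong Markov property at successive zeros, summing over the upcrossings that may serve as $\sigma_i'$. Only one choice has its next zero in $A_{i+1}$, or has no next zero when $i=k$. Letting $\eps\to0$ and then $\eta\to0$, we find that \eqref{shallow} equals
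$$(C_1C_3)^kC_2\sqrt b\int F(t)\,e^{-b-b^2t_k/2-2/\ell_1}\prod_i\ell_i^{-5/2}\,dt.$$
Since \eqref{shallow} is finite, so is $C_3$. Substitution in \eqref{grid} proves \eqref{gibbs}. \hfill$\square$

\subsection*{Part III}
Let $y_i=\hat h(t_i)+b$, and let $-1/v_i$ be the slope of $\hat h$ on $(t_{i-1},t_i)$. Then
$$X=y_0>\dots>y_k=b,\qquad v_1<\dots<v_k,\qquad\ell_i=v_i(y_{i-1}-y_i),\qquad dt\,dc=\prod_iv_i^{-1}dy_{i-1}dv_i.$$
The map from the masses to the values $h_i=\hat h(t_i)$, $0\leq i<k$, has determinant $\prod\ell_i$. In these values, $\|\hat h\|^2=\sum_i\ell_i(h_{i-1}^2+h_{i-1}h_i+h_i^2)/3$. Expanding this tridiagonal determinant gives
$$\det K_S=\prod_i\ell_i^2\cdot[A(\ell_1)\cdots A(\ell_k)]_{11},\qquad A(\ell)=\begin{pmatrix}\ell/3&\ell^2/12\\1&\ell/3\end{pmatrix}.$$
For $\ell=v(y-y')>0$, put
$$\Lambda(y,y',v)=\frac{A(\ell)}{v\sqrt{2\pi\ell}}\,e^{-v(y^3-y'^3)/6}.$$
In the new variables, the density \eqref{gibbs} is
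\begin{equation}\label{transfer}
C\sqrt b\ \vartheta^k\,e^{-2/\ell_1-y_0}\,[\Lambda(y_0,y_1,v_1)\cdots\Lambda(y_{k-1},y_k,v_k)]_{11}.
\end{equation}

Let $\Xi$ be the reciprocal of a standard positive $2/3$-stable variable. Then $\E\,\Xi^s=\Gamma(1+3s/2)/\Gamma(1+s)$ for $s\geq0$, and $\Prob(\Xi<x)\leq Cx^{2/3}$. With $\varpi=\sqrt{8vy^3}/9$, define
$$\chi_1(y,v)=\frac{\E e^{-\varpi\Xi}}{\sqrt{\pi y}},\qquad\chi_2(y,v)=-\frac{12}y\,\partial_v\chi_1=\frac{4\sqrt2}{3\sqrt{\pi v}}\,\E[\Xi e^{-\varpi\Xi}],\qquad\psi_i=e^{-vy^3/6}\chi_i.$$
These functions are positive, and
\begin{equation}\label{chib}
\chi_1(y,1)\leq Cy^{-1/2}(1+y)^{-1},\qquad\chi_2(y,1)\leq C(1+y)^{-5/2}.
\end{equation}

\begin{lemma}\label{eigen}
For $i=1,2$, $\displaystyle\ \psi_i(y,v)=\sum_j\int_v^\infty\!\!\int_0^y\Lambda_{ij}(y,y',v')\,\psi_j(y',v')\,dy'\,dv'$.
\end{lemma}

\noindent\textbf{Proof.} The $\psi_i$ vanish as $v\to\infty$, so it suffices to compare $v$-derivatives. Let $\mathcal I^\alpha$ be Riemann--Liouville integration in $y$. We must show that
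\begin{align*}
\sqrt2\,(y^3/6-\partial_v)\chi_1&=\tfrac16v^{-1/2}\mathcal I^{3/2}\chi_1+\tfrac1{16}v^{1/2}\mathcal I^{5/2}\chi_2,\\
\sqrt2\,(y^3/6-\partial_v)\chi_2&=v^{-3/2}\mathcal I^{1/2}\chi_1+\tfrac16v^{-1/2}\mathcal I^{3/2}\chi_2.
\end{align*}
Put $n_k=(3k+1)/2$ and $j=3k$. The moments of $\Xi$ give the everywhere convergent series
$$\chi_1=\sum_{k\geq0}\frac{a_kv^{k/2}y^{n_k-1}}{\Gamma(n_k)},\qquad\chi_2=\sum_{k\geq1}\frac{b_kv^{k/2-1}y^{n_k-2}}{\Gamma(n_k-1)},$$
where
$$a_0=1,\qquad a_k=-\frac{(j-1)(j-2)}{\sqrt8\,j}\,a_{k-1},\qquad b_k=-\frac{4j}{j-1}\,a_k.$$
With $a_{-1}=b_{-1}=0$, the two equations become, for $k\geq1$,
\begin{align*}
\sqrt2\Big(-\frac j6a_k+\frac{(j-5)(j-3)(j-1)}{48}a_{k-2}\Big)&=\frac{a_{k-1}}6+\frac{b_{k-1}}{16},\\
\sqrt2\Big(-\frac{j-6}6b_k+\frac{(j-7)(j-5)(j-3)}{48}b_{k-2}\Big)&=a_{k-1}+\frac{b_{k-1}}6.
\end{align*}
Use $(j-3)^2-(j-2)(j-4)=1$. Both sides of the first equal $-\frac{j-1}{12(j-4)}a_{k-1}$, and both sides of the second equal $\frac{j-6}{3(j-4)}a_{k-1}$. \hfill$\square$\\

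By Lemma \ref{eigen}, $\Lambda_{ij}(y,y',v')\psi_j(y',v')/\psi_i(y,v)$ is a Markov transition density from $(y,v,i)$ to $(y',v',j)$, on $\{y'<y,\ v'>v\}$. It commutes with the scalings $(y,v)\mapsto(\lambda y,\lambda^{-3}v)$. Let $\mathbf P$ be the law of the chain for which $(y_0,y_1,v_1,i_1)$ has density proportional to
\begin{equation}\label{init}
e^{-2/\ell_1-y_0}\,\Lambda_{1i_1}(y_0,y_1,v_1)\,\psi_{i_1}(y_1,v_1).
\end{equation}
By \eqref{Ia} below, this function is integrable and $\mathbf Ey_0<\infty$.

\begin{lemma}\label{renew}
We have $\vartheta=1$ and $\kappa_0=\mathbf Ey_0$.
\end{lemma}

\noindent\textbf{Proof.} \emph{Regeneration.} Perform each step by choosing $v'$ first, and call the step long if $y^3v'\geq8$. After rescaling to $v'=1$, the pair $(y',j)$ has density proportional to $(y-y')^{-1/2}A_{ij}(y-y')\chi_j(y',1)$. By \eqref{chib}, for $y\geq2$ this probability density is bounded below on $(1/2,1)\times\{2\}$. So, with a fixed positive probability, a long step draws $(y'v'^{1/3},j)$ uniformly from that set, independently of the past and of $v'$. This is a regeneration in the sense of Nummelin \cite{nu}.

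From a state with $i=1$, a step is long with probability at least $\psi_1(2,1)/\psi_1(2,0)>0$. From a state with $i=2$, a step that is not long leads to $j=1$ with probability bounded below, since $\chi_2/\chi_1$ is bounded on $(0,2]\times\{1\}$. Hence the first regeneration time $\tau$ has uniformly geometric tails. Let $\mathbf P^\circ$ denote the chain started at time $0$ from a regeneration with $v=1$.

\emph{A renewal identity.} Let $u_k=y_k^3v_k$. For $B>0$, define
$$g_k=\frac{\mathbb I(i_k=1,\ u_k\leq B)}{\sqrt{y_k}\,\psi_1(y_k,v_k)},$$
which is a bounded function of $(u_k,i_k)$. Under $\Prob_b$, let $u_*=b^3/c_k$ be the value of $u$ at the last knot. Let $F\geq0$ be bounded and $0<\eps\leq1$. Integrating \eqref{transfer} in $b=y_k$ gives
\begin{align*}
N_\eps(F)&:=\int_0^\infty\E_b[F(X);\hat c\neq0,u_*\leq B]\,b^{\eps-1}db=C\,\mathbf E\Big[F(y_0)\sum_{k\geq1}\vartheta^ky_k^\eps g_k\Big]\\
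&=C\,\mathbf E\Big[F(y_0)\sum_{1\leq k<\tau}\vartheta^ky_k^\eps g_k\Big]+C\,\mathbf E\big[F(y_0)\vartheta^\tau v_\tau^{-\eps/3}\big]\,Z_\eps,
\end{align*}
where $Z_\eps=\mathbf E^\circ\sum_{k\geq0}\vartheta^ky_k^\eps g_k>0$.

We claim that $\sup_b\Prob_b(\hat c\neq0,u_*>B)\to0$ as $B\to\infty$. By \eqref{gibbs}, given all other variables, $c_k$ has density proportional to $\exp(-K(t_k,t_k)c_k^2/2-\beta c_k)$. By \eqref{kkt}, $bt_k^2/2\leq\beta\leq I(t_k)$. Brownian scaling then shows that $b^2t_k$ and $b^3\beta$ are tight, uniformly in $b$. When they are bounded, so is the conditional density of $c_k/b^3$. This proves the claim.

By the claim, \eqref{ui} and \eqref{abel}, for large $B$ the quantity $N_\eps(1)$ is finite and tends to infinity as $\eps\to0$. In particular $Z_\eps<\infty$. Since $Z_\eps\geq\mathbf E^\circ[\vartheta^\tau v_\tau^{-\eps/3}]Z_\eps$, letting $\eps\to0$ gives $\mathbf E^\circ\vartheta^\tau\leq1$. Thus $\vartheta\leq1$.

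Now $y_k\leq y_0$ and $v_\tau^{-1/3}\leq y_0$. The term before $\tau$ is therefore bounded, and $Z_\eps\to\infty$. This is impossible if $\vartheta<1$, so $\vartheta=1$. By dominated convergence, $N_\eps(F)/N_\eps(1)\to\mathbf EF(y_0)$. Letting $B\to\infty$,
$$\eps\int_0^\infty\E_b[F(X);\hat c\neq0]\,b^{\eps-1}db\longrightarrow\mathbf EF(y_0).$$
By \eqref{ui} this extends to $F(x)=x$, and \eqref{abel} concludes the proof. \hfill$\square$

\subsection*{Part IV}
In \eqref{init}, substitute $v_1=\mu^{-3}$, $y_0=\mu y$ and $y_1=\mu(y-\ell)$. Lemma \ref{renew} gives $\kappa_0=I_1/I_0$, where
\begin{gather}
I_a=\int_0^\infty\!\!\int_0^\infty\mu^{-1/2}(\mu y)^ae^{-\mu y-y^3/6}\,k_\mu(y)\,dy\,d\mu,\label{Ia}\\
k_\mu(y)=\int_0^ye^{-2\mu^2/\ell}\Big\{\frac{\ell^{1/2}}3\chi_1(y-\ell,1)+\frac{\ell^{3/2}}{12}\chi_2(y-\ell,1)\Big\}d\ell.\nonumber
\end{gather}
Both integrals are finite by \eqref{chib}.

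\emph{Step 1: Laplace transforms.} For ${\rm Re}\,p\geq1$, put $\eta=\sqrt{2p}$, $Z=\eta^3$ and $\Theta=\eta\,d/d\eta$. Let $\gamma_\alpha$ denote independent gamma variables with shape $\alpha$, and set
$$U=\E(1+3\gamma_{1/3}/Z)^{1/3},\qquad V=\Theta U.$$
These functions are analytic and bounded, and $V=O(1/Z)$. Differentiation and Kummer's equation give
\begin{equation}\label{UV}
U+V=\E(1+3\gamma_{1/3}/Z)^{-2/3},\qquad\Theta V=U+ZV.
\end{equation}
By the duplication and triplication formulas, $\frac8{27}\gamma_{1/2}^{3/2}\,\Xi$ and $\gamma_{1/3}\gamma_{2/3}$ have the same Mellin transform. It follows that $\chi_1(\cdot,1)$ has Laplace transform $p^{-1/2}(U+V)$. For general $v$, replace $Z$ by $Z/\sqrt v$. So $y\chi_2(y,1)$ has transform $2p^{-1/2}\Theta(U+V)$, and $\chi_2(\cdot,1)$ has transform $-4p^{1/2}V$.

Put $r=2\eta\mu$. The transforms of $\ell^{1/2}e^{-2\mu^2/\ell}$ and $\ell^{3/2}e^{-2\mu^2/\ell}$ are $\frac{\sqrt\pi}2p^{-3/2}(1+r)e^{-r}$ and $\frac{\sqrt\pi}4p^{-5/2}(3+3r+r^2)e^{-r}$. Hence $k_\mu$ has transform
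$$\frac{\sqrt\pi}{12}\,p^{-2}e^{-r}\big\{2(1+r)U-(1+r+r^2)V\big\}.$$
Invert it along ${\rm Re}\,p=1$. The inverse vanishes for $y<0$. In \eqref{Ia} we may therefore integrate $y$ over $\mathbb R$ against a smooth cutoff $\varrho$, equal to $0$ below $-1$ and to $1$ above $-1/2$. Define
$$x=\frac{\eta}{y+2\eta},\qquad\langle h\rangle=\int\varrho(y)\,h\,(y+2\eta)^{-1/2}e^{py-y^3/6}\,dy.$$
All integrals converge absolutely, and those in $\mu$ are gamma integrals. Up to a common factor, $I_a=\int_{{\rm Re}\,p=1}F_a\,\eta^{-3}d\eta$, where
\begin{align*}
F_0&=2\langle1+x\rangle U-\langle1+x+3x^2\rangle V,\\
2F_1&=2\langle1+x-6x^2\rangle U-\langle1+x+9x^2-30x^3\rangle V.
\end{align*}

\emph{Step 2: exact derivatives.} Call a function negligible if it is analytic on ${\rm Re}\,p\geq1$ and $O(|p|^{-m})$ there for every $m$. Such functions integrate to zero along the line. They remain negligible after multiplication by $U$, $V$ or a power of $\eta$. Write $\equiv$ for equality up to a negligible function.

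Repeated integration by parts in $y$ shows that the terms containing $\varrho'$ below are negligible. It also shows that each $\langle x^m\rangle$ decreases rapidly along the line. Since $p-y^2/2=-\frac12\eta^2(x^{-2}-4x^{-1}+3)$, one integration by parts gives
$$(2m+1)\langle x^{m+1}\rangle\equiv-Z\langle x^{m-2}-4x^{m-1}+3x^m\rangle.$$
Put $P=\langle1\rangle$, $Q=\langle x\rangle$ and $E=Z\langle x^{-1}-1\rangle$. The cases $m=1,2$, and differentiation under the integral, give
\begin{align*}
3\langle x^2\rangle&\equiv3Z(P-Q)-E,&5\langle x^3\rangle&\equiv-Z(P-4Q+3\langle x^2\rangle),\\
\Theta P&=E-Q-ZP,&\Theta Q&\equiv E+Q+ZQ-2ZP.
\end{align*}
Expanding with these relations, $\Theta Z=3Z$ and \eqref{UV}, one obtains
\begin{align*}
F_0&\equiv(\Theta-2)\big\{QV-ZPV-PU\big\}+E\,(U+ZV),\\
2F_1&\equiv(\Theta-2)\big\{(9Z+4)QV-7ZPV+3QU-PU\big\}+E\,\big(2U+(4Z-1)V\big).
\end{align*}
The terms with $\Theta-2$ integrate to zero against $\eta^{-3}d\eta$.

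\emph{Step 3: a Gaussian integral.} Let $\sigma=(y-\eta)\sqrt{(y+2\eta)/3}$. Then
$$py-\frac{y^3}6=\frac Z3-\frac{\sigma^2}2,\qquad\frac{\partial\sigma}{\partial y}=\frac{\sqrt3}2\,\frac{y+\eta}{\sqrt{y+2\eta}}.$$
Since $E=\eta^2\langle y+\eta\rangle$, an integration by parts gives
$$\frac{\sqrt3\,E}{2\eta^2}=\sqrt{2\pi}\,e^{Z/3}-\int\varrho'(y)\,e^{py-y^3/6}\int_0^\infty e^{\sigma s-s^2/2}ds\,dy.$$
On the support of $\varrho'$ we have ${\rm Re}\,\sigma<0$, and the $m$th $y$-derivative of the inner integral is $O(|p|^{m/4})$. So the last term is negligible.

As $p$ runs along the line, $\xi=Z/3$ describes a Hankel contour. Write $[h]=(2\pi i)^{-1}\int he^\xi\,d\xi/\xi$ on that contour. Up to a common non-zero factor,
$$I_0=[U+ZV],\qquad2I_1=[2U+(4Z-1)V].$$
Integration by parts gives $[\Theta h+Zh]=0$. Taking $h=V$ and $h=U$, we get $[ZV]=-[U]/2$ and $[V]=-[ZU]$. Therefore
$$\kappa_0=\frac{[ZU]}{[U]}=\frac{3\,\mathcal H'(1)}{\mathcal H(1)},\qquad\mathcal H(s)=\frac1{2\pi i}\int e^{s\xi}\,\E(1+\gamma_{1/3}/\xi)^{1/3}\,\frac{d\xi}\xi.$$
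For fixed $\gamma_{1/3}$, deform the contour to a large circle and expand. This gives
$$\mathcal H(s)=\E\,{}_1F_1(-1/3;1;-s\gamma_{1/3})={}_2F_1(-1/3,1/3;1;-s),$$
termwise for $0<s<1$, and for all $s>0$ by analytic continuation. Finally, $\mathcal H'(1)=\frac19\,{}_2F_1(2/3,4/3;2;-1)$. Hence $\kappa_0=\kappa$, and Theorem \ref{gauss} is proved. \hfill$\square$

\end{document}
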